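\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rankpsd}{rank_{psd}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\COR}{COR}
\newcommand{\arank}{\operatorname{rank}_{\mathrm{psd}}^{\infty}}

\theoremstyle{plain}
\newtheorem{fact}{Fact}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{A tensorizing bound on the positive semidefinite rank\\ that is not limited by the rank}
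\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riazanov and Vyalyi proved that the general lower bounds of Lee, Wei and de Wolf on the positive semidefinite (PSD-) rank are at most polynomial in the ordinary rank and the logarithm of the matrix size. We extend the fidelity bound to a functional that has no such limitation. The functional also tensorizes: the PSD-rank of a Kronecker product is at least the product of its values on the factors.

On a matrix of slacks of valid inequalities for the correlation polytope, which has rank $O(n^2)$, the functional is $2^{\Omega(n)}$. This holds already for a restricted version given by a semidefinite program of size polynomial in the size of the matrix. Hence the $k$-th Kronecker power of the slack matrix of the correlation polytope has PSD-rank $2^{\Omega(nk)}$, uniformly in $k$. We also construct explicit positive $N\times N$ matrices, of rank at most a (large) absolute constant, on which the functional is $N^{\Omega(1)}$. Thus the amortized PSD-rank is not bounded by any function of the rank.
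\end{abstract}

\section{Introduction}

The size of the smallest semidefinite program that represents a polytope is governed by the PSD-rank of its slack matrix \cite{GPT13,FMP15}, in the same way as the size of the smallest linear program is governed by the nonnegative rank \cite{Yan91}. The ordinary rank of the slack matrix is only the dimension of the polytope plus one. A lower bound that is to rule out small semidefinite programs must therefore be able to exceed every polynomial in the rank.

The general bounds that one can evaluate on a given matrix have not passed this test. Bounds that use only the zero pattern cannot exceed the rank \cite{LT12}. Lee, Wei and de Wolf \cite{LWW17} studied bounds $B_2,\dots,B_5$ that depend on the values of the entries, through quantities such as mutual information and fidelity. Riazanov and Vyalyi \cite{RV17} asked whether these \emph{bounding functionals} can be exponential in the rank. They showed that on a matrix of rank $r$ with $m$ columns none of them exceeds $r^2(\ln m+1)^2$.

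Strong lower bounds have been obtained by other means. Lee, Raghavendra and Steurer \cite{LRS15} proved the bound $2^{n^{\Omega(1)}}$ for the correlation polytope $\COR(n)$. Recently, exponential or nearly exponential bounds were proved for the matching polytope \cite{Ope26}, for constraint satisfaction problems \cite{KL26,PP26}, and for stable set polytopes \cite{PP26}. The last result implies the bound $2^{\Omega(n)}$ for $\COR(n)$. These proofs approximate suitably averaged factors of a PSD-factorization by sums of squares of low degree. For matrices of constant rank, arguments from real algebraic geometry give $\Omega(\sqrt{\log N/\log\log N})$ for every $N$-gon \cite{GPT13} and $\Omega(N^{1/4})$ for generic $N$-gons \cite{GRT15}.

All these results concern a single copy of a matrix. The PSD-rank is not multiplicative under the Kronecker product \cite{LWW17}, so they do not by themselves bound the \emph{amortized PSD-rank}
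\[
\arank M=\lim_{k\to\infty}\bigl(\rankpsd M^{\otimes k}\bigr)^{1/k}.
\]
The logarithm of this quantity is the number of qubits per sample needed to generate exactly many independent samples of the distribution proportional to $M$. Its classical counterpart, the asymptotic nonnegative rank, is bounded below by the fractional cover number (see \cite{CLT23}), which can be superpolynomial in the rank. For the PSD-rank, applying $B_2,\dots,B_5$ to $M^{\otimes k}$ gives at most $r^2$ in the limit, by \cite{RV17}. To our knowledge, no lower bound on $\arank$ that is superpolynomial in the rank was known.

\subsection*{Contribution}

We introduce a bounding functional $B_6$, defined for every nonzero nonnegative matrix, for which the question of Riazanov and Vyalyi has a positive answer. We prove the following.

\begin{enumerate}
\item \emph{The bound tensorizes} (Theorem~\ref{product}): $\rankpsd(M_1\otimes\dots\otimes M_k)\ge B_6(M_1)\cdots B_6(M_k)$. In particular, $\arank M\ge B_6(M)$.

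\item \emph{The bound is exponential for the correlation polytope} (Theorem~\ref{corthm}). On a matrix of slacks of valid inequalities for $\COR(n)$, of rank $O(n^2)$, it is $2^{\Omega(n)}$. This holds already for a restricted functional $B_6^\circ\le B_6$, whose cube is the value of a semidefinite program of size polynomial in the size of the matrix. Consequently, the amortized PSD-rank of the slack matrix of $\COR(n)$ is $2^{\Theta(n)}$.

\item \emph{The bound is not limited by any function of the rank} (Theorem~\ref{constthm}). There are explicit positive $N\times N$ matrices of rank less than $2^{34}$, with $N\to\infty$, for which $B_6$, and hence the amortized PSD-rank, is $N^{\Omega(1)}$.
\end{enumerate}

For a single copy, the bound $2^{\Omega(n)}$ for $\COR(n)$ is not new \cite{PP26}. The new content of the second result is that a general functional attains it, and that it multiplies over any number of copies. The proof is short and uses no approximation by sums of squares. Our constants are poor, and we have not optimized them. The method also needs zero or very small entries: on positive matrices whose entries are within a constant factor of each other, $B_6$ is again polynomial in the rank (Proposition~\ref{limits}).

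Several ingredients are borrowed. The Fourier estimate in Lemma~\ref{cubesmooth} is that of Sherstov's pattern matrices \cite{She11}, applied to the rows and the columns at once. Smoothing both sides, by noise, also appears in \cite{PP26}. The polynomial $s(s-1)$ comes from the knapsack bound \cite{Gri01} and is used in \cite{LRS15}. Using the zeros of a polynomial to rule out a sum of squares is classical; see \cite{Rob73} and, for the cube, \cite{BGP16}. Scheiderer \cite{Sch18} showed that the local behaviour of such polynomials obstructs semidefinite representations of infinite convex sets. Lemma~\ref{radon} is a form of the standard smoothing property of the Radon transform \cite{Nat86}.

\subsection*{Outline of the paper}

Sect.~\ref{prel} fixes the notation and states the known facts that we use. In Sect.~\ref{functional} we define $B_6$, prove that it tensorizes, and give the semidefinite program for $B_6^\circ$. In Sect.~\ref{lower} we describe an averaging transformation and use it to prove the two lower bounds.

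\section{Preliminaries}
\label{prel}

For real matrices, $\langle U,V\rangle$ is the entrywise inner product, $|U|$ is the entrywise absolute value, and $\|U\|_\infty$ is the largest entry of $|U|$. The inequality $U\le V$ is entrywise, and $\succeq$ is the semidefinite order.

\subsection{PSD-factorizations and Kronecker powers}

Let $M\in\RR^{X\times Y}$ be nonnegative, with $X$ and $Y$ finite. A \emph{PSD-factorization of size $R$} consists of Hermitian positive semidefinite $R\times R$ matrices $A_x$ and $C_y$ with $M(x,y)=\trace(A_xC_y)$. The least such $R$ is $\rankpsd M$. Lower bounds on it also hold for real factorizations. The PSD-rank is submultiplicative under the Kronecker product, so the limit defining $\arank M$ exists.

If $M$ is a joint distribution, then $\lceil\log_2\rankpsd M\rceil$ is the least number of qubits per party in a shared state from which two parties can sample $M$ exactly by local measurements \cite{JSWZ13}.

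\subsection{Slack matrices}

The \emph{slack matrix} $S_P$ of a polytope $P$ has a row for each vertex and a column for each facet, and its entries are the slacks of the facet inequalities at the vertices. The correlation polytope is $\COR(n)=\conv\{aa^\top: a\in\{0,1\}^n\}$.

\begin{fact}
\label{slack}
Let $\dim P\ge1$, and let $M(x,y)=\ell_y(v_x)$, where the $v_x$ are points of $P$ and the $\ell_y$ are affine functions that are nonnegative on $P$. Then $\rankpsd M^{\otimes k}\le\rankpsd S_P^{\otimes k}$ for all $k$.
\end{fact}

Indeed, Farkas' lemma gives $M=DS_PD'$ with $D,D'$ nonnegative. This identity passes to Kronecker powers, and multiplication by a nonnegative matrix does not increase the PSD-rank.

\subsection{The factorization norm}

For a real matrix $T$, the norm $\gamma_2(T)$ is the least $\lambda$ such that $T(i,j)=\langle\alpha_i,\beta_j\rangle$ for some Euclidean vectors $\alpha_i,\beta_j$ of length at most $\sqrt\lambda$. The condition $\gamma_2(T)\le\lambda$ says that $T$ is the off-diagonal block of a positive semidefinite matrix whose diagonal entries are at most $\lambda$. The dual norm is $\gamma_2^*(V)=\max\{\langle V,T\rangle:\gamma_2(T)\le1\}$.

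\begin{fact}[\cite{LMSS07}]
\label{john}
For every real matrix $T$ we have $\gamma_2(T)\le\sqrt{\rank T}\,\|T\|_\infty$.
\end{fact}

\begin{fact}[\cite{CSUU08,LSS08}]
\label{mult}
For all real matrices $V,V'$ we have $\gamma_2^*(V\otimes V')=\gamma_2^*(V)\,\gamma_2^*(V')$.
\end{fact}

\section{A new bounding functional on the PSD-rank}
\label{functional}

\subsection{Definition of $B_6$}

Let $M\in\RR^{X\times Y}$ be nonnegative and nonzero. We work with real matrices whose rows are indexed by $X^2$ and whose columns are indexed by $Y^2$, and we write their entries as $T(xx',yy')$. Put
\[
\Phi_M(xx',yy')=\sqrt{M(x,y)\,M(x',y)\,M(x,y')\,M(x',y')}.
\]
If the columns $M_y$ of $M$ are probability distributions, then the sum of $\Phi_M(xx',yy')$ over $x$ and $x'$ is the squared fidelity $F(M_y,M_{y'})^2$.

We call a matrix $T$ \emph{admissible} for $M$ if
\[
|T|\le\Phi_M\qquad\text{and}\qquad\gamma_2(T)\le\|M\|_\infty^2 .
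\]
A \emph{test} is a finite sum
\begin{equation}
\label{test}
W=\sum_j (p_j\otimes p_j)(q_j\otimes q_j)^\top,
\end{equation}
where the vectors $p_j\in\RR^X$ are nonnegative and the vectors $q_j\in\RR^Y$ are arbitrary. Tests form a convex cone. The \emph{value} and the \emph{cost} of a test are
\[
\val(W)=\langle W,M\otimes M\rangle=\sum_j(p_j^\top Mq_j)^2,
\qquad
\cost(W)=\max_{T\text{ admissible}}\langle W,T\rangle .
\]
We define
\[
B_6(M)=\sup_{W:\ \val(W)>0}\left(\frac{\val(W)}{\cost(W)}\right)^{1/3}.
\]
A test of positive value has positive cost, by \eqref{mainineq} below with $k=1$.

The functional $B_6^\circ(M)$ is defined in the same way, except that every $p_j$ must be the indicator vector of the zero set of some column of $M$. If no such test has positive value, we put $B_6^\circ(M)=0$.

\subsection{Bound for Kronecker products}

\begin{thm}
\label{product}
Let $M_1,\dots,M_k$ be nonzero nonnegative matrices. Then
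\[
\rankpsd(M_1\otimes\dots\otimes M_k)\ge B_6(M_1)\cdots B_6(M_k).
\]
\end{thm}

We need two lemmas. The first one explains the definition.

\begin{lem}
\label{quartic}
Let $A_x,C_y$ be a PSD-factorization of $M$ of size $R$, and put
\[
T(xx',yy')=\operatorname{Re}\trace(A_xC_yA_{x'}C_{y'}).
\]
Then $|T|\le\Phi_M$, $\rank T\le R^4$, and $\val(W)\le R\,\langle W,T\rangle$ for every test $W$.
\end{lem}

\begin{proof}
Put $N_{xy}=A_x^{1/2}C_y^{1/2}$. Its Frobenius norm is $\|N_{xy}\|_F=\sqrt{M(x,y)}$, and
\[
\trace(A_xC_yA_{x'}C_{y'})=\trace\bigl(N_{xy}N_{x'y}^*N_{x'y'}N_{xy'}^*\bigr).
\]
The modulus of this trace is at most the product of the four Frobenius norms, which is $\Phi_M(xx',yy')$.

Each column of $T$ is a real bilinear form evaluated at $(A_x,A_{x'})$. Hermitian matrices form a real space of dimension $R^2$, so $\rank T\le R^4$.

Finally, take $p\ge0$ and a real $q$. The matrix $A=\sum_xp(x)A_x$ is positive semidefinite, and $C=\sum_yq(y)C_y$ is Hermitian. By the Cauchy--Schwarz inequality for the eigenvalues of $A^{1/2}CA^{1/2}$,
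\[
(p^\top Mq)^2=\bigl(\trace A^{1/2}CA^{1/2}\bigr)^2\le R\,\trace(ACAC)=R\,(p\otimes p)^\top T(q\otimes q).
\]
Summing over the terms of $W$ finishes the proof.
\end{proof}

\begin{lem}
\label{split}
Every test $W$ can be written as $W=U+V$, where
\[
\langle|U|,\Phi_M\rangle+\|M\|_\infty^2\,\gamma_2^*(V)=\cost(W).
\]
\end{lem}

\begin{proof}
The cost is the support function of the intersection of the box $\{|T|\le\Phi_M\}$ and the ball $\{\gamma_2(T)\le\|M\|_\infty^2\}$. The support functions of these two sets are the two terms in the statement. Both sets contain $0$ in their relative interiors. Hence the support function of the intersection is the infimal convolution of the two support functions, and the infimum is attained \cite[Corollary~16.4.1]{Roc70}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{product}]
Let $M=M_1\otimes\dots\otimes M_k$ and $R=\rankpsd M$, and let $T$ be given by Lemma~\ref{quartic}. We index the entries of $T$ by tuples $(\tau_1,\dots,\tau_k)$, where $\tau_i=(x_ix_i',y_iy_i')$. With this ordering, $\Phi_M=\bigotimes_i\Phi_{M_i}$.

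Take a test $W_i$ for each $M_i$. Kronecker products of nonnegative vectors are nonnegative, so $W=\bigotimes_iW_i$ is a test for $M$. Its value is $\prod_i\val(W_i)$. Write $W_i=U_i+V_i$ as in Lemma~\ref{split} and expand:
\[
\langle W,T\rangle=\sum_{S\subseteq\{1,\dots,k\}}\ \sum_{\tau=(\tau_i)_{i\notin S}}\ \prod_{i\notin S}U_i(\tau_i)\cdot\Bigl\langle\bigotimes_{i\in S}V_i,\ T_\tau\Bigr\rangle .
\]
Here $T_\tau$ is the submatrix of $T$ obtained by fixing the indices outside $S$. By Lemma~\ref{quartic},
\[
\rank T_\tau\le R^4,\qquad \|T_\tau\|_\infty\le\prod_{i\notin S}\Phi_{M_i}(\tau_i)\prod_{i\in S}\|M_i\|_\infty^2 .
\]
Facts~\ref{john} and~\ref{mult} now give
\[
\Bigl|\Bigl\langle\bigotimes_{i\in S}V_i,\ T_\tau\Bigr\rangle\Bigr|\le R^2\prod_{i\notin S}\Phi_{M_i}(\tau_i)\prod_{i\in S}\|M_i\|_\infty^2\,\gamma_2^*(V_i).
\]
Summing over $\tau$ and $S$, we obtain
\[
\langle W,T\rangle\le R^2\prod_{i=1}^k\Bigl(\langle|U_i|,\Phi_{M_i}\rangle+\|M_i\|_\infty^2\,\gamma_2^*(V_i)\Bigr)=R^2\prod_{i=1}^k\cost(W_i).
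\]
Together with $\val(W)\le R\langle W,T\rangle$, this yields
\begin{equation}
\label{mainineq}
\prod_{i=1}^k\val(W_i)\le R^3\prod_{i=1}^k\cost(W_i).
\end{equation}
It remains to take the supremum over $W_1,\dots,W_k$.
\end{proof}

\subsection{A semidefinite program for $B_6^\circ$}

For $p\in\RR^X$, let $T[p]$ be the symmetric part of the $Y\times Y$ matrix with entries $\sum_{x,x'}p(x)p(x')T(xx',yy')$.

\begin{prop}
\label{sdp}
The number $B_6^\circ(M)^3$ is the least $\lambda\ge0$ for which there is a matrix $T$ such that
\[
|T|\le\lambda\Phi_M,\qquad\gamma_2(T)\le\lambda\|M\|_\infty^2,\qquad T[p]\succeq M^\top pp^\top M,
\]
where $p$ ranges over the indicators of the zero sets of the columns of $M$. This is a semidefinite program of size polynomial in $|X|+|Y|$.
\end{prop}

\begin{proof}
The last group of constraints says exactly that $\langle W,T\rangle\ge\val(W)$ for every test $W$ allowed in $B_6^\circ$. So a feasible $\lambda$ satisfies $\val(W)\le\lambda\cost(W)$ for all these tests.

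Conversely, let $\lambda=B_6^\circ(M)^3$. Then $\inf_W\max_{T'}\langle W,\lambda T'-M\otimes M\rangle\ge0$, where $W$ ranges over the convex cone of allowed tests and $T'$ over the compact convex set of admissible matrices. By the minimax theorem, a single $T'$ works for all $W$. Then $T=\lambda T'$ is feasible.
\end{proof}

\subsection{Comparison with the fidelity bound}

For a matrix whose columns are probability distributions, the fidelity bound of \cite{LWW17} is
\[
B_3(M)=\max_q\Bigl(\sum_{y,y'}q(y)q(y')F(M_y,M_{y'})^2\Bigr)^{-1},
\]
where $q$ ranges over probability distributions on $Y$.

\begin{prop}
\label{limits}
If the columns of $M$ are probability distributions, then $B_6(M)^3\ge B_3(M)$. If $M$ is any positive matrix whose entries are within a factor $\kappa$ of each other, then $B_6(M)^3\le\max\{\kappa,\rank M\}$.
\end{prop}

\begin{proof}
For the first claim, take a test with one term, in which $p$ is the all-ones vector and $q$ is a probability distribution. Its value is $1$. The condition $|T|\le\Phi_M$ bounds its cost by the sum in the definition of $B_3$.

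For the second claim, note that $M\otimes M\le\kappa\Phi_M$, and that $\gamma_2(M\otimes M)\le\|M\|_\infty^2\rank M$ by Fact~\ref{john}. So $(M\otimes M)/\max\{\kappa,\rank M\}$ is admissible.
\end{proof}

Thus $B_3$ corresponds to tests with a single term and a nonnegative $q$. The tests of the next section have many terms and signed vectors $q$, and their cost is small because of cancellation.

\section{Lower bounds on the bounding functional}
\label{lower}

\subsection{Averaging transformation}
\label{averaging}

The following observation motivates both proofs. Suppose that $A(w)$ and $C(u)$ are smooth curves of positive semidefinite matrices, and that $f(w,u)=\trace A(w)C(u)$ vanishes for $w=u$. Then $A(s)C(s)=0$ for all $s$. Differentiating and multiplying by $A$ on the right gives $AC'A=0$. Hence $\trace(AC'AC')=0$, and so $\trace(AC')=0$. This is impossible if $f(w,u)=(w-u)(w-u-1)$. The factors of an arbitrary factorization need not be smooth, but we will show that suitable averages are close to polynomials.

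Let $\sigma$ be a random variable. Suppose that for all values of two parameters $w$ and $u$ we are given a distribution $p_{\sigma,w}$ on the rows of $M$ and a distribution $q_{\sigma,u}$ on its columns. The \emph{averaging transformation} of an admissible matrix $T$ is the function
\[
h(w,w',u,u')=\EE_\sigma\,(p_{\sigma,w}\otimes p_{\sigma,w'})^\top\,T\,(q_{\sigma,u}\otimes q_{\sigma,u'}).
\]
Put $\Delta=\|M\|_\infty$. We record three properties of $h$.

First, suppose that for every $\sigma$ the entries of $M$ are at most $\varepsilon$ on $\supp p_{\sigma,w}\times\supp q_{\sigma,u}$, or that the same holds with $w'$ in place of $w$. Since $|T|\le\Phi_M$, we then have
\begin{equation}
\label{small}
|h(w,w',u,u')|\le\varepsilon^{1/2}\Delta^{3/2}.
\end{equation}

Second, since $\gamma_2(T)\le\Delta^2$, we can write $T(xx',yy')=\langle\alpha(x,x'),\beta(y,y')\rangle$ with vectors of length at most $\Delta$. Therefore
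\begin{equation}
\label{inner}
h(w,w',u,u')=\EE_\sigma\langle\alpha_\sigma(w,w'),\beta_\sigma(u,u')\rangle,
\end{equation}
where $\alpha_\sigma(w,w')$ is the mean of $\alpha$ under $p_{\sigma,w}\otimes p_{\sigma,w'}$, and $\beta_\sigma(u,u')$ is the mean of $\beta$ under $q_{\sigma,u}\otimes q_{\sigma,u'}$.

Third, given finitely many real coefficients $c_u$, put
\begin{equation}
\label{avtest}
q_\sigma=\sum_uc_uq_{\sigma,u},\qquad W=\EE_\sigma\,(p_{\sigma,0}\otimes p_{\sigma,0})(q_\sigma\otimes q_\sigma)^\top .
\end{equation}
The matrix $W$ is a test, because the mean of a bounded random vector in a finite-dimensional space lies in the convex hull of its values. It satisfies
\begin{equation}
\label{pairing}
\val(W)=\EE_\sigma\,(p_{\sigma,0}^\top Mq_\sigma)^2,\qquad\langle W,T\rangle=\sum_{u,u'}c_uc_{u'}\,h(0,0,u,u').
\end{equation}

\subsection{Lower bound for the correlation polytope}

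Let $H_n$ be the matrix with rows $a\in\{0,1\}^n$, columns $(b,b_0)\in\{-1,0,1\}^n\times\{-n,\dots,n\}$, and entries
\[
H_n\bigl(a,(b,b_0)\bigr)=\bigl(\langle a,b\rangle-b_0\bigr)\bigl(\langle a,b\rangle-b_0-1\bigr).
\]
Each entry is a product of consecutive integers, so it is nonnegative. Each column is an affine function of $aa^\top$, that is, the slack of a valid inequality for $\COR(n)$. In particular, $\rank H_n\le 1+n(n+1)/2$. Also $\Delta=\|H_n\|_\infty\le6n^2$.

\begin{thm}
\label{corthm}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$,
\[
B_6(H_n)\ge B_6^\circ(H_n)\ge2^{cn}.
\]
\end{thm}

Put $m=2^{28}$ and $t=\lfloor n/(2m)\rfloor$, and assume $t\ge2$. For $i\in\{1,\dots,m\}^t$, let $e_i\in\{0,1\}^{t\times m}$ have its ones in the positions $(\ell,i_\ell)$. For $\xi\in\{0,1\}^{t\times m}$, let $\xi_i\in\{0,1\}^t$ be the string of entries of $\xi$ in these positions, and let $|\xi_i|$ be its Hamming weight. We use only the rows and columns of the form
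\[
a(\xi,j)=(\xi,\,e_j,\,0,\dots,0),\qquad b(\eta,i)=(e_i,\,-\eta,\,0,\dots,0)\ \text{ with } b_0=0,
\]
where $\xi,\eta\in\{0,1\}^{t\times m}$ and $i,j\in\{1,\dots,m\}^t$. They satisfy $\langle a(\xi,j),b(\eta,i)\rangle=|\xi_i|-|\eta_j|$.

Let $\sigma=(i,j)$ be uniformly random. For $w,u\in\{0,\dots,t\}$, let $p_{\sigma,w}$ be uniform on the rows $a(\xi,j)$ with $|\xi_i|=w$, and let $q_{\sigma,u}$ be uniform on the columns $b(\eta,i)$ with $|\eta_j|=u$. Then
\begin{equation}
\label{blocks}
H_n=(w-u)(w-u-1)\quad\text{on }\ \supp p_{\sigma,w}\times\supp q_{\sigma,u}.
\end{equation}

\begin{lem}
\label{cubesmooth}
For every admissible $T$ there is a polynomial $g(w,w',u,u')$ of total degree at most $t$ such that $|h-g|\le\Delta^2\,8^{-t}$ on $\{0,\dots,t\}^4$.
\end{lem}

\begin{proof}
Take $\alpha$ and $\beta$ as in \eqref{inner}. For $z,z'\in\{0,1\}^t$, let $\mu_\sigma(z,z')$ be the mean of $\alpha(a(\xi,j),a(\xi',j))$ over all $\xi,\xi'$ with $\xi_i=z$ and $\xi'_i=z'$. Similarly, let $\nu_\sigma(v,v')$ be the mean of $\beta(b(\eta,i),b(\eta',i))$ over all $\eta,\eta'$ with $\eta_j=v$ and $\eta'_j=v'$.

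Fix $j$ and expand the vector-valued function $(\xi,\xi')\mapsto\alpha(a(\xi,j),a(\xi',j))$ in the characters of the cube. By Parseval's identity, the squared lengths of its coefficients sum to at most $\Delta^2$. For $S,S'\subseteq\{1,\dots,t\}$, the Fourier coefficient $\widehat\mu_\sigma(S,S')$ equals the coefficient of this function at the pair of sets
\[
\{(\ell,i_\ell):\ell\in S\},\qquad\{(\ell,i_\ell):\ell\in S'\}.
\]
This pair determines $i$ on $S\cup S'$. So any given pair occurs with probability at most $m^{-|S\cup S'|}$ over the choice of $i$. Hence
\[
\EE_\sigma\|\widehat\mu_\sigma(S,S')\|^2\le\Delta^2m^{-|S\cup S'|}\le\Delta^2m^{-(|S|+|S'|)/2}.
\]
The same bound holds for $\nu_\sigma$, with the roles of $i$ and $j$ exchanged.

Consider the function $G(z,z',v,v')=\EE_\sigma\langle\mu_\sigma(z,z'),\nu_\sigma(v,v')\rangle$ on $\{0,1\}^{4t}$. By the Cauchy--Schwarz inequality, each of its Fourier coefficients of degree $d$ has modulus at most $\Delta^2m^{-d/4}$. There are $16^t$ coefficients in all. Deleting those of degree greater than $t$ therefore changes $G$ by at most $\Delta^2\,16^tm^{-t/4}=\Delta^2\,8^{-t}$ at every point.

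The value $h(w,w',u,u')$ is the mean of $G$ over all strings $z,z',v,v'$ of weights $w,w',u,u'$. The mean of a character of degree $d$ over the strings of weight $w$ is a polynomial in $w$ of degree at most $d$. So the corresponding mean of the truncated function is the required polynomial.
\end{proof}

\begin{lem}
\label{derivative}
There are real numbers $c_0,\dots,c_t$ with $\sum_s|c_s|\le2^{t+1}$ such that $\sum_sc_sf(s)=f'(0)$ for every polynomial $f$ of degree at most $t$.
\end{lem}

\begin{proof}
The polynomial $(f(s)-f(0))/s$ has degree less than $t$, so its $t$-th finite difference is zero. This gives
\[
f'(0)=\sum_{s=1}^t(-1)^{s-1}\binom ts\frac{f(s)-f(0)}{s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{corthm}]
Let $W$ be the test \eqref{avtest} with the coefficients of Lemma~\ref{derivative}. We first check that it is allowed in $B_6^\circ$. The distribution $p_{\sigma,0}$ is uniform on a subcube of $\{0,1\}^n$. Let $b$ be equal to $1$ on the coordinates that this subcube fixes to one, to $-1$ on those that it fixes to zero, and to $0$ elsewhere. Let $b_0$ be the number of coordinates fixed to one. Then $\langle a,b\rangle-b_0\le0$ for all $a$, with equality exactly on the subcube. So the subcube is the zero set of the column $(b,b_0)$. The normalizing factor of $p_{\sigma,0}$ can be moved into $q_\sigma$.

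By \eqref{blocks}, we have $p_{\sigma,0}^\top H_nq_\sigma=\sum_sc_s\,s(s+1)=1$. Hence $\val(W)=1$.

Now let $T$ be admissible. By \eqref{blocks} and \eqref{small}, the function $h(w,w',u,u')$ vanishes if $w=u$ or $w'=u$. In particular, $h(s,0,s,s')=h(s,0,0,s')=0$. So \eqref{pairing} can be written as
\begin{equation}
\label{three}
\langle W,T\rangle=\sum_{s'}c_{s'}\sum_sc_s\Bigl[h(0,0,s,s')-h(s,0,s,s')+h(s,0,0,s')\Bigr].
\end{equation}
Replace $h$ here by the polynomial $g$ of Lemma~\ref{cubesmooth}. Each of the three terms becomes a polynomial in $s$ of degree at most $t$. By Lemma~\ref{derivative}, the inner sum becomes
\[
\partial_ug-(\partial_wg+\partial_ug)+\partial_wg=0,
\]
where the derivatives are taken at $(0,0,0,s')$. Thus only the difference $h-g$ contributes to \eqref{three}, and
\[
\cost(W)\le3\cdot4^{t+1}\cdot\Delta^2\,8^{-t}\le432\,n^4\,2^{-t}.
\]
We conclude that $B_6^\circ(H_n)^3\ge2^t/(432n^4)$, where $t=\lfloor n/2^{29}\rfloor$.
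\end{proof}

\begin{cor}
\label{corcor}
For all sufficiently large $n$ and all $k\ge1$,
\[
2^{cnk}\le\rankpsd S_{\COR(n)}^{\otimes k}\le2^{nk}.
\]
In particular, $\arank S_{\COR(n)}=2^{\Theta(n)}$.
\end{cor}

\begin{proof}
The lower bound follows from Fact~\ref{slack} and Theorems~\ref{product} and~\ref{corthm}. The upper bound is the number of rows.
\end{proof}

\subsection{Lower bound for matrices of constant rank}

In this subsection the role of $s(s-1)$ is played by Robinson's form \cite{Rob73},
\[
\rho(z)=z_1^6+z_2^6+z_3^6-\sum_{i\ne j}z_i^4z_j^2+3z_1^2z_2^2z_3^2 .
\]
It is nonnegative on $\RR^3$ by Schur's inequality. It vanishes on the ten lines spanned by the points
\begin{equation}
\label{ten}
(1,\pm1,\pm1),\quad(1,\pm1,0),\quad(1,0,\pm1),\quad(0,1,\pm1).
\end{equation}

From now on $m=34$. We write the points of $\RR^{139}=\RR^3\times\RR^{3\times m}\times\RR^m$ as $x=(x_0,\Xi,\varphi)$ or $y=(y_0,\Upsilon,\theta)$. For a positive integer $L$, let $G_L$ be the set of points of $\frac1L\ZZ^{139}$ in the cube $Q=[-35,35]^{139}$. It has $N=(70L+1)^{139}$ elements. Define a positive $N\times N$ matrix by
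\[
K_L(x,y)=\rho\bigl(x_0+\Xi\theta-y_0-\Upsilon\varphi\bigr)+\frac1L,\qquad x,y\in G_L .
\]
Each column is a polynomial of degree at most $6$ in $x$. Hence $\rank K_L\le\binom{145}{6}<2^{34}$ for all $L$.

\begin{thm}
\label{constthm}
There is an absolute constant $c>0$ such that, for all sufficiently large $L$,
\[
B_6(K_L)\ge cL^{1/78}=N^{\Omega(1)}.
\]
\end{thm}

The constants hidden in $O(\cdot)$ below are absolute. In particular, they do not depend on $L$ or on the admissible matrix $T$. Note that $\Delta=\|K_L\|_\infty=O(1)$.

For $x\in Q$, let $[x]\in G_L$ be obtained by rounding each coordinate down. Let $\sigma=(\theta,\varphi)$ be uniform in $[0,1]^m\times[0,1]^m$. For $w,u\in[-1,1]^3$, let $p_{\sigma,w}$ and $q_{\sigma,u}$ be the distributions of
\[
\bigl[(w-\Xi\theta,\ \Xi,\ \varphi)\bigr]\qquad\text{and}\qquad\bigl[(u-\Upsilon\varphi,\ \Upsilon,\ \theta)\bigr],
\]
where $\Xi$ and $\Upsilon$ are uniform in $[0,1]^{3\times m}$. Before rounding, both points lie in $Q$, and the argument of $\rho$ equals $w-u$. A polynomial is Lipschitz on $Q\times Q$, so
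\begin{equation}
\label{realblocks}
K_L=\rho(w-u)+O(1/L)\quad\text{on }\ \supp p_{\sigma,w}\times\supp q_{\sigma,u}.
\end{equation}

\begin{lem}
\label{radon}
For every admissible $T$ there is a polynomial $g$ of degree at most $12$ such that
\[
|h(\zeta)-g(\zeta)|=O(\|\zeta\|^{13})\qquad\text{for all }\ \zeta=(w,w',u,u')\in[-1,1]^{12}.
\]
\end{lem}

\begin{proof}
Take $\alpha$ and $\beta$ as in \eqref{inner}, and fix $\varphi$. Let $z=(x_0,x_0')\in\RR^6$, and let $\Gamma\in[0,1]^{6\times m}$ be obtained by stacking $\Xi$ on $\Xi'$. Put
\[
\psi(z,\Gamma)=\alpha\bigl([(x_0,\Xi,\varphi)],\,[(x_0',\Xi',\varphi)]\bigr)
\]
for $z\in[-35,35]^6$, and $\psi(z,\Gamma)=0$ for all other $z$. For $z\in[-1,1]^6$ we have
\[
\alpha_\sigma(z)=\int\psi(z-\Gamma\theta,\Gamma)\,d\Gamma .
\]
We use this formula to define $\alpha_\sigma$ on all of $\RR^6$, where it has compact support.

For $\theta\ne0$ the function $\alpha_\sigma$ is continuous. Indeed, the discontinuities of $\psi$ in $z$ lie on finitely many fixed hyperplanes of the form $z_i=\mathrm{const}$. For each $z$, the point $z-\Gamma\theta$ avoids them for almost all $\Gamma$, so dominated convergence applies.

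Let a hat denote the Fourier transform in $z$. Then
\[
\widehat\alpha_\sigma(\omega)=\int\widehat\psi(\omega,\Gamma)\,e^{-2\pi\mathrm{i}\langle\omega,\Gamma\theta\rangle}\,d\Gamma .
\]
Put $J(\omega)=\int\|\widehat\psi(\omega,\Gamma)\|^2d\Gamma$. By Plancherel's identity, $\int J(\omega)\,d\omega=O(1)$. By the Cauchy--Schwarz inequality, $\|\widehat\alpha_\sigma(\omega)\|^2\le J(\omega)$.

Now fix $\omega\ne0$, and choose $i$ so that $|\omega_i|$ is largest. Let $\Gamma_i$ be the $i$-th row of $\Gamma$, and let $\Gamma_{-i}$ consist of the other rows. The Cauchy--Schwarz inequality in $\Gamma_{-i}$ alone gives
\[
\|\widehat\alpha_\sigma(\omega)\|^2\le\int\Bigl\|\int\widehat\psi(\omega,\Gamma)\,e^{-2\pi\mathrm{i}\langle\Gamma_i,\,\omega_i\theta\rangle}\,d\Gamma_i\Bigr\|^2d\Gamma_{-i}.
\]
The function $\psi$ does not depend on $\theta$. So, by Plancherel's identity in $\Gamma_i$, the integral of the right-hand side over all $\theta\in\RR^m$ equals $|\omega_i|^{-m}J(\omega)$. The two estimates together give $\EE_\theta\|\widehat\alpha_\sigma(\omega)\|^2=O\bigl((1+\|\omega\|)^{-34}J(\omega)\bigr)$. Integrating over $\omega$ and averaging over $\varphi$, we obtain
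\[
\EE_\sigma\int(1+\|\omega\|)^{34}\,\|\widehat\alpha_\sigma(\omega)\|^2\,d\omega=O(1).
\]
The function $(1+\|\omega\|)^{-8}$ is integrable on $\RR^6$. So another application of the Cauchy--Schwarz inequality shows that
\[
D_\sigma=\int(1+\|\omega\|)^{13}\,\|\widehat\alpha_\sigma(\omega)\|\,d\omega
\qquad\text{satisfies}\qquad\EE_\sigma D_\sigma^2=O(1).
\]
By Fourier inversion, for almost every $\sigma$ the function $\alpha_\sigma$ has continuous derivatives of all orders up to $13$, of length $O(D_\sigma)$. None of these estimates depends on the dimension of the space in which $\alpha$ takes its values.

The same argument, with $\theta$ and $\varphi$ exchanged, applies to $\beta_\sigma$ and gives a quantity $D'_\sigma$. Hence $\langle\alpha_\sigma(w,w'),\beta_\sigma(u,u')\rangle$ differs by $O(D_\sigma D'_\sigma\|\zeta\|^{13})$ from its Taylor polynomial $g_\sigma$ of degree $12$ at the origin. The coefficients of $g_\sigma$ are $O(D_\sigma D'_\sigma)$. Since $\EE_\sigma D_\sigma D'_\sigma=O(1)$, we can take $g=\EE_\sigma g_\sigma$.
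\end{proof}

The next lemma replaces the three-term identity used in \eqref{three}. Let
\[
\cZ=\{(w,w',u,u')\in\RR^{12}:\ \rho(w-u)=0\ \text{ or }\ \rho(w'-u)=0\}.
\]
This set is invariant under scaling.

\begin{lem}
\label{robinson}
There are finitely supported real coefficients $(c_u)_{u\in\RR^3}$ and $(d_\zeta)_{\zeta\in\cZ}$ such that $\sum_uc_u\rho(u)=1$ and
\begin{equation}
\label{identity}
\sum_{u,u'}c_uc_{u'}\,g(0,0,u,u')=\sum_{\zeta\in\cZ}d_\zeta\,g(\zeta)
\end{equation}
for every polynomial $g$ on $\RR^{12}$ of degree at most $12$.
\end{lem}

\begin{proof}
We first recall why no nonzero form of degree at most $3$ vanishes at all the points \eqref{ten}. After multiplying by a monomial, we may assume that the form is cubic. The union of the ten lines is invariant under changes of sign of the coordinates, so each parity component of the form vanishes on it separately. The component proportional to $z_1z_2z_3$ vanishes at $(1,1,1)$, so it is zero. A component $z_1(\lambda_1z_1^2+\lambda_2z_2^2+\lambda_3z_3^2)$ must satisfy $\lambda_1+\lambda_2=\lambda_1+\lambda_3=\lambda_1+\lambda_2+\lambda_3=0$, so it is zero too. The two remaining components are symmetric to this one.

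Point evaluations span the dual of a finite-dimensional space of polynomials. So we can choose the $c_u$ in such a way that $\sum_uc_uf(u)$ is the coefficient of $u_1^6$ in $f$, for every polynomial $f$ on $\RR^3$ of degree at most $12$. Then $\sum_uc_u\rho(u)=1$.

Let $g$ have degree at most $12$ and vanish on $\cZ$. Write it in the variables $z=w-u$, $z'=w'-u$, $u$ and $u'$. For fixed $z',u,u'$ it vanishes on the ten lines in $z$, and so does each of its homogeneous components in $z$. By the first paragraph, every monomial of $g$ has degree at least $4$ in $z$. Likewise, every monomial has degree at least $4$ in $z'$. Setting $w=w'=0$ means setting $z=z'=-u$. So every monomial of $g(0,0,u,u')$ has degree at least $8$ in $u$, and the left-hand side of \eqref{identity} is zero.

Thus the left-hand side of \eqref{identity} is a linear functional that vanishes on the common kernel of the evaluations at the points of $\cZ$. The space is finite-dimensional, so the functional is a finite linear combination of these evaluations.
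\end{proof}

\begin{proof}[Proof of Theorem~\ref{constthm}]
Fix the coefficients of Lemma~\ref{robinson}, which do not depend on $L$, and put $\delta=L^{-1/26}$. For large $L$, all the points $\delta u$ with $c_u\ne0$ and $\delta\zeta$ with $d_\zeta\ne0$ have their coordinates in $[-1,1]$. Let $W$ be the test \eqref{avtest} with $q_\sigma=\sum_uc_uq_{\sigma,\delta u}$.

By \eqref{realblocks},
\[
p_{\sigma,0}^\top K_Lq_\sigma=\sum_uc_u\,\rho(-\delta u)+O(1/L)=\delta^6+O(\delta^{26}).
\]
Hence $\val(W)\ge\delta^{12}/2$ for large $L$.

Let $T$ be admissible, and let $g$ be the polynomial of Lemma~\ref{radon}. We use that lemma twice, and in between we apply \eqref{identity} to the polynomial $\zeta\mapsto g(\delta\zeta)$:
\begin{align*}
\langle W,T\rangle&=\sum_{u,u'}c_uc_{u'}\,h(0,0,\delta u,\delta u')
=\sum_{u,u'}c_uc_{u'}\,g(0,0,\delta u,\delta u')+O(\delta^{13})\\
&=\sum_{\zeta\in\cZ}d_\zeta\,g(\delta\zeta)+O(\delta^{13})
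=\sum_{\zeta\in\cZ}d_\zeta\,h(\delta\zeta)+O(\delta^{13}).
\end{align*}
Each point $\delta\zeta$ lies in $\cZ$. So \eqref{realblocks} and \eqref{small} give $h(\delta\zeta)=O(L^{-1/2})=O(\delta^{13})$. Therefore $\cost(W)=O(\delta^{13})$, and
\[
B_6(K_L)^3\ge\frac{\val(W)}{\cost(W)}=\Omega(1/\delta)=\Omega(L^{1/26}).\qedhere
\]
\end{proof}

\begin{cor}
\label{constcor}
There is an absolute constant $c'>0$ such that, for all sufficiently large $L$ and all $k\ge1$,
\[
\rankpsd K_L^{\otimes k}\ge N^{c'k}.
\]
The same bound holds for the slack matrix of the polytope
\[
P_L=\conv\bigl\{(x^\gamma)_{1\le|\gamma|\le6}:x\in G_L\bigr\},
\]
which has dimension less than $2^{34}$ and at most $N$ vertices. In particular, the amortized PSD-rank is not bounded by any function of the rank.
\end{cor}

\begin{proof}
The first claim follows from Theorems~\ref{product} and~\ref{constthm}. The columns of $K_L$ are given by affine functions that are nonnegative on $P_L$, so the second claim follows from Fact~\ref{slack}.
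\end{proof}

By \cite{RV17}, the mutual information of a joint distribution is at most the logarithm of the rank of its matrix. The distribution proportional to $K_L$ thus carries fewer than $34$ bits of mutual information. By Corollary~\ref{constcor}, generating independent samples of it exactly takes $\Omega(\log N)$ qubits per sample, however many samples are generated together.

\end{document}
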